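# An Area Law for Conflict Resolution in Multiple Access Channels of Unknown Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic non-adaptive conflict resolution among at most $k$ out of $n$ stations on a channel of *capacity* $d<k$, on which up to $d$ simultaneous transmissions succeed. The stations know $n$, start together, and stop after a successful transmission. When $d$ is known, the optimal number of time slots is $\Theta(\frac kd\ln\frac{en}k)$, even if $k$ is unknown. We ask whether one schedule can attain this bound when $d$ is unknown as well. It cannot: the best factor by which a single schedule can stay within $\frac kd\ln\frac{en}{k}$ for all $k$ and $d$ is $\ln\ln n+O(1)$. We also determine this factor, up to an additive constant, given any interval containing $d$ and any larger upper bound on $k$. In particular, it stays bounded when $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

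The loss is explained by a general law. Assign to $(k,d)$ the rectangle $[0,\frac kd]\times[0,\ln\frac{en}k]$. We prove that the shortest schedule that works for every pair in an arbitrary given set has length within constant factors of the area of the *union* of their rectangles. For large regions whose boundary is convex in $\ln(k/d)$, and under growth conditions on the parameters, the length is asymptotically equal to the area. Our constructions use the probabilistic method.

## 1 Introduction

In the conflict resolution problem, some of the stations attached to a shared channel hold a message, and their transmissions must be scheduled so that all messages get through. The classical model lets one message through per time slot. Receivers with multiple packet reception can decode several, and the number they can decode depends on the hardware and on the radio environment. This number need not be known when the stations are programmed, so it is natural to look for one schedule that makes good use of whatever capacity is available.

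We use the model of De Bonis [7]. There are $n$ stations, and an unknown set of at most $k$ of them is *active* at the start. A *schedule* is a Boolean matrix with one column per station and one row per time slot. In each slot, the active stations with a 1 in the current row transmit. If there are at most $d$ of them, they all succeed and become inactive. Otherwise there is a *conflict* and none succeeds. We call $d$ the *capacity* and $k/d$ the *load*. Throughout the paper, a *pair* is a pair of integers $(k,d)$ with $1\le d<k\le n$, since a single all-1 row handles $k\le d$. We write
$$L(x)=\ln\frac{en}{x}\qquad(0<x\le n).$$

For $d=1$, Komlós and Greenberg [12] showed that $O(kL(k))$ slots suffice, and matching lower bounds appear in [4, 5]. De Bonis [7] (see also [8]) proved that $O(\frac kdL(k))$ slots suffice for general $d$, and gave a lower bound that left a $\log(k/d)$ gap. Zhang [15] recently closed the gap, so the optimum is $\Theta(\frac kdL(k))$ for every pair. De Bonis also observed that ignorance of $k$ costs only a constant factor, since one can keep doubling a guess for it.

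All these schedules are designed for one value of $d$. Interleaving those for $d=1,2,4,\ldots$ removes this dependence at the cost of a factor $O(\log n)$. We know of no earlier work on whether any loss is necessary. The cost of not knowing other parameters has been studied for channels of capacity one, in models with asynchronous or adversarially scheduled stations [2, 6, 10].

### 1.1 Our results

For a set $P$ of pairs, let $t_{KG}(P,n)$ be the minimum length of a schedule that, for every $(k,d)\in P$, lets any set of at most $k$ stations succeed at capacity $d$. The *rectangle* of $(k,d)$ is $[0,k/d]\times[0,L(k)]$. We denote by $A(P)$ the area of the union of the rectangles of the pairs in $P$. In this language, [7, 15] show that one pair costs the area of its rectangle, up to constant factors. We determine the cost of every set of pairs and use it to treat unknown capacities.

Section 2 defines the combinatorial structures and builds the blocks from which our schedules are made. Section 3 proves the upper bounds, then the lower bounds, and then characterizes the achievable running times. One computation is deferred to the Appendix. The main results are the following three theorems.

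**Theorem 1.** *For every $n$ and every non-empty set $P$ of pairs, $t_{KG}(P,n)=\Theta(A(P))$, with absolute constants.*

Let $\tau_M(k,d)$ be the worst-case number of slots that the schedule $M$ takes to let at most $k$ active stations succeed at capacity $d$.

**Theorem 2.** *Let $1\le d_0\le d_1<K\le n$ be integers, and put*
$$\rho=\inf_M\ \max_{(k,d)}\ \frac{\tau_M(k,d)}{\frac kd\,L(k)},\qquad \Lambda=\ln\Big(1+\frac{\ln(d_1/d_0)}{L(K)}\Big),$$
*where the maximum is over the pairs with $k\le K$ and $d_0\le d\le d_1$. Then $\Lambda-2\le\rho\le\Lambda+C$ for an absolute constant $C$. In particular, if all pairs are allowed, then $\rho=\ln\ln n+O(1)$.*

The third theorem gives a class of regions for which the constant in Theorem 1 is exactly 1.

**Theorem 3.** *Fix a function $\varphi:(0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$, such that $y\mapsto\varphi(e^y)$ is convex and $I=\int_0^1\varphi$ is positive and finite. Let $a=a(n)$ and $b=b(n)$ tend to infinity, with $a\le n^{1/3}$ and $b=o(\ln n)$. Let $P_n$ be the set of pairs with $k\ge\sqrt n$ and $L(k)\le b\,\varphi(\frac{k}{ad})$. Then*
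$$t_{KG}(P_n,n)=(1+o(1))\,Iab .$$
*Here $Iab$ is the area under the curve $y=b\varphi(x/a)$ that defines $P_n$.*

By Theorem 2, knowing the capacity to within a factor $D\ge3$, with no bound on $k$, costs a factor $\ln\ln D+O(1)$. The loss arises only when very many stations may be active, since $\Lambda\le\ln(1/\varepsilon)$ for $K\le n^{1-\varepsilon}$.

Our lower bounds hold already for the time of the *first* success. They therefore extend to deterministic adaptive algorithms on channels where a conflict cannot be told from silence, because such an algorithm follows a fixed matrix until the first success.

In contrast, if conflicts are announced to all stations, the binary tree algorithm [3] takes $O(\frac kdL(k))$ slots without knowing $k$ or $d$. Indeed, it meets at most $\min\{2^j,k/d\}$ conflicts at depth $j$, and none once $\lceil n/2^j\rceil\le d$.

The lower bound of Theorem 1 uses Zhang's result for a single pair. The proofs of Theorems 2 and 3 do not depend on it.

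## 2 Combinatorial Structures

We identify a row with the set of stations that have a 1 in it. A matrix *clears* a set $S$ at capacity $d$ if, when $S$ is the initial active set, no station is active after the last row. The KG $(k,d,n)$-codes of [7] are the matrices that clear every set of at most $k$ stations at capacity $d$.

**Definition 1.** Let $P$ be a set of pairs. A *KG $(P,n)$-code* is a matrix that is a KG $(k,d,n)$-code for every $(k,d)\in P$. Its minimum length is $t_{KG}(P,n)$.

Our codes are assembled from the following units.

**Definition 2.** A *frame* of size $q$ is a $q\times n$ Boolean matrix with exactly one 1 in each column. For integers $1\le v\le m\le n$, its *gain* is
$$g_{v,m}(q)=\max\Big\{0,\ \Big(1-\frac vm\Big)\ln\frac qv-\frac vm\Big\}.$$

The next lemma is the usual union bound for random hashing; [15, Section 3.1] uses it for a single pair. We need it for frames of different sizes and for all parameters at once.

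**Lemma 1.** *For every finite or infinite sequence $q_1,q_2,\ldots$ of positive integers there are frames $F_1,F_2,\ldots$ of these sizes with the following property. Let $1\le v\le m\le n$ and $h$ be integers such that*
$$\sum_{j\le h}g_{v,m}(q_j)\ge L(m)+1.\tag{1}$$
*If at most $\kappa$ stations are active and the capacity $d$ satisfies $\lfloor\kappa/(d+1)\rfloor\le v$, then fewer than $m$ stations are active after $F_1,\ldots,F_h$ have been run. This remains true if other rows are placed between the frames.*

**Proof.** In each frame, let each station choose its row uniformly and independently. If $g_{v,m}(q)>0$, then $q>v$. In that case $m$ given stations occupy at most $v$ rows of a frame of size $q$ with probability at most
$$\binom qv\Big(\frac vq\Big)^m\le e^v\Big(\frac vq\Big)^{m-v}=e^{-m\,g_{v,m}(q)}.$$
The bound $e^{-m\,g_{v,m}(q)}$ is trivial if the gain is 0.

For each $(v,m)$, take the least $h$ satisfying (1), if there is one. Since $\binom nm\le e^{mL(m)}$, the probability that some $m$ stations occupy at most $v$ rows in each of $F_1,\ldots,F_h$ is at most $e^{-m}$. As $\sum_{m\ge1}me^{-m}=e/(e-1)^2<1$, we can fix frames for which none of these events occurs.

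Every active station transmits once in each frame, so a frame has at most $\lfloor\kappa/(d+1)\rfloor\le v$ conflicts. The stations still active after $F_h$ lie in conflict rows in each of $F_1,\ldots,F_h$. Hence there are fewer than $m$ of them. ∎

The lemma suggests why areas appear. When $d$ is large, $v$ is about the load $x$ and $v/m$ can be made small. A frame of size $q$ then contributes about $\ln^+(q/x)=\max\{0,\ln(q/x)\}$ to the height that can be served at load $x$. The area under this curve is
$$\int_0^q\ln\frac qx\,dx=q,\tag{2}$$
which is the number of rows of the frame.

Our second building block serves all pairs whose rectangles fit inside a given rectangle. It reduces the number of active stations geometrically, as in [7, 9, 12, 13], but does not depend on $k$ or $d$ separately.

**Lemma 2.** *There is an absolute constant $c_1$ such that, for all reals $a>0$ and $b\ge1$, some matrix $Q(a,b)$ with at most $1+c_1ab$ rows has the following property. For every capacity $d$ and every real $\kappa\in(0,n]$ with $\kappa/d\le a$ and $L(\kappa)\le b$, it clears every set of at most $\kappa$ stations.*

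**Proof.** Put $a_s=(3/4)^sa$ and $\kappa_s=(3/4)^s\kappa$. The matrix has one stage for each $s=0,1,\ldots$ with $a_s>1$, followed by an all-1 row. Stage $s$ consists of $\lceil b+s+2\rceil$ frames of size $\lceil e^5a_s\rceil$, given by Lemma 1. The stages have $O(\sum_sa_s(b+s))=O(ab)$ rows in total.

Suppose that at most $\kappa_s$ stations are active when stage $s$ begins. Let $v=\lfloor\kappa_s/(d+1)\rfloor$ and $m=\lfloor\kappa_{s+1}\rfloor+1\le n$. If $v=0$, they all succeed in the first frame. Otherwise $v\le\kappa_s/2\le2m/3$ and $v\le a_s$, so each frame has gain at least $\frac53-\frac23=1$. Moreover, $L(m)\le L(\kappa_{s+1})\le b+s+1$. Thus (1) holds, and at most $\kappa_{s+1}$ stations survive the stage.

For the first $s$ with $a_s\le1$ we have $\kappa_s\le a_sd\le d$. The all-1 row therefore clears the remaining stations. ∎

For the lower bounds a weaker structure suffices.

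**Definition 3.** A matrix is *$(k,d)$-thin* if for every non-empty set $S$ of at most $k$ stations it has a row $R$ with $1\le|R\cap S|\le d$. It is *$P$-thin* if it is $(k,d)$-thin for every $(k,d)\in P$.

Every KG $(P,n)$-code is $P$-thin, as the row of the first success shows. Adding an all-1 row makes any $(\le k,d,n)$-locally thin code of [7] a $(k,d)$-thin matrix, so our lower bounds also apply to these codes, up to one row.

To *peel* a set $S$ means to choose a row $R$ as in Definition 3 and replace $S$ by $S\setminus R$. Repeated peeling uses distinct rows, because a used row misses all later sets.

We use the following result.

**Theorem 4** (Zhang [15, Corollary 2]). *Let $(k,d)$ be a pair, and let $M$ have $t$ rows. Suppose that for every set $S$ of exactly $k$ stations, some row $R$ has $1\le|R\cap S|\le d$. Then, with an absolute constant,*
$$t=\Omega\Big(\min\Big\{\frac{n-k+1}{d},\ \Big\lfloor\frac k{d+1}\Big\rfloor\Big(1+\log_2\frac nk\Big)\Big\}\Big).$$

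For $n\ge2k$, both terms in the minimum are $\Omega(\frac kdL(k))$. For $n<2k$ we have $L(k)<2$, and peeling a $k$-set until it is empty shows that a $(k,d)$-thin matrix has at least $k/d$ rows. Hence there is an absolute constant $c_0$ such that every $(k,d)$-thin matrix with $t$ rows satisfies
$$\frac kd\,L(k)\le c_0t.\tag{3}$$

## 3 Upper and lower bounds

### 3.1 Upper bounds

**Proof of the upper bound in Theorem 1.** For each $i\ge0$ such that some pair of $P$ has $2^i\le L(k)<2^{i+1}$, let $a_i>1$ be the largest load of such a pair. By Lemma 2, the concatenation of the matrices $Q(a_i,2^{i+1})$ is a KG $(P,n)$-code of length $O(\sum_ia_i2^i)$. The strips $[0,a_i]\times(2^{i-1},2^i]$ are disjoint and lie in the union of the rectangles. Hence $\sum_ia_i2^{i-1}\le A(P)$. ∎

Combining this bound with doubling would give $\rho=O(\Lambda+1)$ in Theorem 2. To reach $\Lambda+O(1)$ we avoid restarts. We use one sequence of frames whose gains accumulate, and we insert short blocks that clear the few surviving stations.

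**Proof of the upper bound in Theorem 2.** Only pairs with $k\le K$ and $d_0\le d\le d_1$ are considered. Put
$$L_0=L(K),\qquad\sigma=\lceil\sqrt{L_0}\rceil,\qquad H=4\ln(d_1/d_0).$$
For a pair $(k,d)$ write $\ell=k/d$ and $L=L(k)\ge L_0$. Call the pair *regular* if
$$1600L_0\le L\le H\quad\text{and}\quad d\ge L^2.$$
Any other pair is *low* if $L<1600L_0$, and *high* otherwise. Thus a high pair has $L\ge1600$, and it has $d<L^2$ or $L>H$.

For each $i\ge0$, the low pairs with $2^i\le\ell L<2^{i+1}$ form a *class of index $i$*, and the high pairs with $2^i\le\ell L<2^{i+1}$ form another. We first show that the values of $L$ in one class are within a factor 1600 of each other. This is clear for low pairs.

Let $(k,d)$ and $(k',d')$ be high pairs in one class, with $L\le L'$. If $d<L^2$, then $d/d'\le L'^2\le e^{L'/4}$. If $L>H$, then $d/d'\le d_1/d_0\le e^{L'/4}$. The identity $e^L=enL/(d\cdot\ell L)$ now gives
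$$e^{L'-L}=\frac{L'}L\cdot\frac d{d'}\cdot\frac{\ell L}{\ell'L'}\le2L'e^{L'/4}\le e^{L'/2}.$$
Hence $L'\le2L$.

*The schedule.* It consists of three types of blocks, each carrying a real *label* that is at least 1.

1. For each integer $s$ with $\sigma\le s\le\sqrt H$, put $\gamma_s=2s+24\sigma$. For each integer $i\ge0$, take a frame of *level* $s$, *nominal size* $e^{i/\gamma_s}$ and size $\lceil e^{i/\gamma_s}\rceil$. Its label is $s^2e^{i/\gamma_s}$.
2. For each $B\in\{1,2,4,\ldots\}$ and each integer $i\ge0$, take $Q(3r/B^2,4B)$ with label $r=Be^{i/\sqrt B}$.
3. For each non-empty class of index $i$, take $Q(2^{i+1}/L_{\min},1600L_{\min})$ with label $2^i$. Here $L_{\min}$ is the least value of $L$ in the class.

List the blocks by non-decreasing label. Choose the frames of type 1 by applying Lemma 1 to their sizes in this order. It suffices to prove two statements.

- (a) For every $T\ge1$, the blocks with label at most $T$ have at most $(\Lambda+O(1))T$ rows.
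- (b) For every pair, the blocks with label at most $\ell L$ form a KG $(k,d,n)$-code.

*Proof of (a).* We use the elementary inequalities
$$\frac1{1-e^{-1/c}}\le c+1,\qquad2x\ln\frac yx\le y\qquad(c,x,y>0).\tag{4}$$
The nominal sizes of the frames of level $s$ with label at most $T$ sum to at most $(\gamma_s+1)T/s^2$. Over all levels this is at most
$$T\sum_{\sigma\le s\le\sqrt H}\Big(\frac2s+\frac{24\sigma+1}{s^2}\Big)\le T\Big(\ln^+\frac H{\sigma^2}+O(1)\Big)\le(\Lambda+O(1))T.$$
Rounding adds at most one row per frame. Only levels $s\le\sqrt T$ occur. Since $\gamma_s\le26s$, each has at most $1+\gamma_s\ln(T/s^2)\le1+26\sqrt T$ frames. So rounding adds $O(T)$ rows.

For type 2, only values $B\le T$ occur. For each of them there are at most $1+\sqrt B\ln(T/B)\le1+\sqrt T$ blocks, and their labels sum to at most $2\sqrt B\,T$. A block with label $r$ has at most $1+12c_1r/B$ rows. So this value of $B$ contributes $O(\sqrt T+T/\sqrt B)$ rows, and the sum over $B$ is $O(T)$.

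A block of type 3 with label $2^i$ has $O(2^i)$ rows, and there are at most two for each $i$. These blocks also contribute $O(T)$ rows.

*Proof of (b).* A low or high pair is served by the block of its class. Let $(k,d)$ be regular, and put $T=\ell L$ and $w=\lfloor\sqrt L\rfloor-1$. Consider the frames of levels $s=\sigma,\ldots,w$ whose nominal sizes lie in $[\ell,\ell w^2/s^2]$. These levels are present because $w\le\sqrt H$, and all these frames have label at most $\ell w^2$. The following estimate is proved in the Appendix.

**Claim 1.** *There are at most $27L$ such frames, and their sizes $q$ satisfy $\sum\ln(q/\ell)\ge L+\sqrt L$.*

Take $v=\lfloor k/(d+1)\rfloor$ and $m=\lfloor k/L\rfloor+1\le n$. Then $1\le v\le\ell$ and $v/m\le L/d\le1/L$. Since $L\ge1600$, the total gain of these frames is at least
$$\Big(1-\frac1L\Big)(L+\sqrt L)-27\ \ge\ L+\sqrt L-29\ \ge\ L+\ln L+1\ \ge\ L(m)+1.$$
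Gains are non-negative, so Lemma 1 shows that at most $\kappa=k/L$ stations are active after the blocks with label at most $\ell w^2$.

Let $B$ be the power of 2 with $B\le L<2B$. Let $r$ be the largest number of the form $Be^{i/\sqrt B}$, $i\ge0$, that is at most $T$. It exists because $T\ge B$. Then
$$r>Te^{-1/\sqrt B}\ge Te^{-2/\sqrt L}\ge T\Big(1-\frac1{\sqrt L}\Big)^2\ge\ell w^2.$$
So the block $Q(3r/B^2,4B)$ starts with at most $\kappa$ active stations. Since $T\le er$, we have $\kappa/d=T/L^2\le3r/B^2$. Also $L(\kappa)=L+\ln L\le4B$. By Lemma 2, this block clears the remaining stations. ∎

**Proof of the upper bound in Theorem 3.** The assumptions imply that $\varphi$ is continuous and non-increasing, and that $\varphi(x)\to\infty$ as $x\to0$.

Fix $\varepsilon\in(0,\frac12)$. Interpolate $\varphi(e^y)$ linearly on a fine grid of $[\ln\varepsilon,0]$, and extend the leftmost piece linearly to the left. By convexity, the result lies above $\varphi(e^y)$ on this interval and below it to the left of the interval. For a fine enough grid we obtain a finite sum
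$$\varphi^*(x)=\sum_i\beta_i\ln^+(x_i/x),\qquad\beta_i\ge0,\quad0<x_i\le1,$$
such that $\varphi^*\ge\varphi$ on $[\varepsilon,1]$ and $\int_0^1\varphi^*\le I+\varepsilon$. By (2), $\sum_i\beta_ix_i\le I+\varepsilon$.

Apply Lemma 1 to $\lceil\beta_ib\rceil$ frames of size $\lceil ax_i\rceil$ for each $i$, together with $\lceil\varepsilon b\rceil$ frames of size $\lceil ea\rceil$. For fixed $\varepsilon$ there are $O(b)$ frames, with at most $(I+4\varepsilon+o(1))ab$ rows.

Let $(k,d)\in P_n$ and $x=k/(ad)$. Since $\varphi(x)>0$, we have $x<1$, and hence $d\ge n^{1/6}$. Suppose that $x\ge\varepsilon$. Take $v=\lfloor k/(d+1)\rfloor\le ax$ and $m=\lfloor\varepsilon k\rfloor+1$. Then $v/m\le1/(\varepsilon d)=o(1)$ and $\varphi(x)\le\varphi(\varepsilon)$. Uniformly over these pairs, for large $n$ the total gain is at least
$$b\varphi(x)+\varepsilon b-o(b)\ \ge\ L(k)+\ln(1/\varepsilon)+1\ \ge\ L(m)+1.$$
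So at most $k'=\lfloor\varepsilon k\rfloor$ stations survive the frames.

Let $P'$ consist of the pairs of $P_n$ with $x<\varepsilon$, and of the pairs $(k',d)$ obtained above that have $k'>d$. The rectangles of the first kind cover an area of at most $ab\int_0^\varepsilon\varphi$. A rectangle of the second kind has width at most $\varepsilon ax$. For large $n$ its height is at most $L(k)+\ln(2/\varepsilon)\le b\varphi(x)+b$. So these rectangles cover an area of at most $\varepsilon(I+1)ab$.

Append to the frames a KG $(P',n)$-code of length $O(A(P'))$ and an all-1 row. The result is a KG $(P_n,n)$-code. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 3.2 Lower bounds

Deleting a light row together with its columns is a standard step for selective and locally thin families [1, 4, 7]. We let the meaning of "light" vary as the set shrinks, and we account for the steps as in the analysis of the greedy covering algorithm [14]. This loses no constant factor.

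**Lemma 3.** *Let $K\le n$ be a positive integer, let $X\ge L(K)$, and let $\mu$ be positive and non-increasing on $[L(K),X]$. Let $M$ have $t$ rows. Suppose that for every positive integer $k\le K$ with $L(k)\le X$ there is a $d$ such that $M$ is $(k,d)$-thin and $k/d\ge1+\mu(L(k))$. Then*
$$t\ge\int_{L(K)}^X\mu(y)\,dy.$$

**Proof.** Start from any $K$ stations. While the current size $k$ satisfies $L(k)\le X$, peel the current set using the corresponding $d$. Write $u=\mu(L(k))$. The new size $k'$ satisfies
$$k>k'\ge k-d\ge\frac{ku}{1+u}>0.$$
Hence $L(k')-L(k)\le\ln(1+1/u)\le1/u$. The integral of $\mu$ over $[L(k),\min\{L(k'),X\}]$ is therefore at most 1.

The sizes are decreasing positive integers, so the process ends, and these intervals cover $[L(K),X]$. There are at most $t$ of them. ∎

**Proof of the lower bound in Theorem 2.** Put $L_0=L(K)$ and $z=\frac14\ln(d_1/d_0)$. If $z<1$, then $\Lambda<\ln5<2$ and there is nothing to prove. Assume $z\ge1$ and set
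$$X=L_0+z,\qquad T=\frac{KL_0}{d_0e^{2z}},\qquad\mu(y)=\frac T{(1+e^{-z})y}-1.$$
Since $K\ge d_1=d_0e^{4z}$, we have $T\ge e^{2z}L_0$. As $X\le(1+z)L_0$, the function $\mu$ is positive on $[L_0,X]$.

Let $k\le K$ satisfy $L(k)\le X$, so that $k\ge Ke^{-z}$. The function $xL(x)$ increases on $(0,n]$, and therefore
$$d_0e^z\le\frac{kL(k)}T\le d_0e^{2z}.$$
Put $d=\lceil kL(k)/T\rceil$. Then $d_0\le d\le d_1$ and $d\le(1+e^{-z})kL(k)/T$. It follows that
$$\frac kd\ge1+\mu(L(k))\qquad\text{and}\qquad\frac kdL(k)\le T.$$

Let $M$ be a schedule for which the maximum in Theorem 2 equals $\rho_M$. Its first $\lfloor\rho_MT\rfloor$ rows are $(k,d)$-thin for all these pairs. Lemma 3 gives
$$\rho_M\ge\frac{\ln(1+z/L_0)}{1+e^{-z}}-\frac zT\ge\ln\Big(1+\frac z{L_0}\Big)-e^{-z}\ln(1+z)-ze^{-2z}.$$
The first term on the right is at least $\Lambda-\ln4$. For $z\ge1$, the two subtracted terms sum to less than $0.4$. Hence $\rho_M\ge\Lambda-2$. ∎

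**Proof of the lower bound in Theorem 3.** For $y>0$ let $\psi(y)=\max\{x:\varphi(x)\ge y\}$. This function is non-increasing, takes values in $(0,1)$, and has $\int_0^\infty\psi=I$.

Fix $Y>0$ and $\varepsilon\in(0,\frac12)$. If $L(k)\le bY$, then $k=n^{1-o(1)}$. For such $k$ put $u=a\psi(L(k)/b)$ and $d=\lceil k/u\rceil$. Both $k/u\ge k/a$ and $u\ge a\psi(Y)$ tend to infinity, uniformly in $k$. So for large $n$,
$$u\ge k/d\ge(1-\varepsilon)u\ge1+(1-2\varepsilon)u.$$
In particular, $(k,d)\in P_n$. Lemma 3 with $K=n$, $X=bY$ and $\mu(y)=(1-2\varepsilon)a\psi(y/b)$ gives
$$t_{KG}(P_n,n)\ge(1-2\varepsilon)\,ab\int_{1/b}^Y\psi.$$
Let $n\to\infty$, then $Y\to\infty$ and $\varepsilon\to0$. ∎

Lemma 3 needs a pair for every size met during peeling. An arbitrary set $P$ may contain only a few scattered pairs, so we must apply thinness for $k$-sets to much larger sets. Sampling makes this possible.

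**Lemma 4.** *Let $M$ be a $(k,d)$-thin matrix with $t$ rows, where $k\ge6t$ and $k\ge4d$. For every set $V$ of at least $k$ stations there are at least $k/(8d)$ rows, each meeting $V$, whose union contains at most half of $V$.*

**Proof.** Let $S$ be a uniformly random $k$-subset of $V$. If a set $U$ contains more than half of $V$, then Hoeffding's inequality for sampling without replacement [11] gives
$$\Pr\{|U\cap S|\le k/4\}\le e^{-k/8}.$$
There are at most $2^t$ unions of rows, and $2^te^{-k/8}<1$. So we can fix $S$ such that every union of rows that contains more than half of $V$ contains more than $k/4$ elements of $S$.

Peel $S$ exactly $\lfloor k/(4d)\rfloor\ge k/(8d)$ times. The rows used are distinct and meet $V$. Their union contains at most $k/4$ elements of $S$, and hence at most half of $V$. ∎

**Proof of the lower bound in Theorem 1.** Let $M$ be $P$-thin with $t$ rows. We cover $P$ by three sets and show that each has area $O(t)$.

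*Case 1: the set $P_1$ of pairs with $k\ge6t$ and $k\ge4d$.* For $j\ge0$ let $a_j$ be the largest load of a pair of $P_1$ with $k\le n2^{-j}$, or 0 if there is none. Let $V_0$ be the set of all stations.

Given $V_j$ with $|V_j|\ge n2^{-j}$, Lemma 4 provides at least $a_j/8$ rows that meet $V_j$ and cover at most half of it. (If $a_j=0$ we take no rows.) Remove their stations to obtain $V_{j+1}$. Rows chosen at different steps are distinct, so $\sum_ja_j\le8t$.

The union of the rectangles of $P_1$ has width at most $a_0$ at every height. It has width at most $a_j$ at heights $y\ge1+j\ln2$. Hence
$$A(P_1)\le a_0+\ln2\sum_ja_j\le16t.$$

*Case 2: the set $P_2$ of pairs with $k<4d$.* These rectangles have width less than 4, and by (3) their height is at most $c_0t$. Thus $A(P_2)\le4c_0t$.

*Case 3: the set $P_3$ of pairs with $k<6t$.* Assume that $P_3$ is non-empty. Let $k^*$ be the largest $k$ occurring in it, and put $L^*=L(k^*)$. By (3), every load in $P_3$ is at most $c_0t/L^*$. So the part of the union below height $2L^*$ has area at most $2c_0t$.

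A rectangle that reaches a height $y\ge2L^*$ has width
$$k/d\le k\le k^*e^{L^*-y}\le6te^{-y/2}.$$
So the remaining part has area at most $12t$. ∎

### 3.3 Arbitrary running times

Theorem 1 decides, up to a constant factor, which running times one schedule can guarantee. For running times proportional to the load, the criterion has the form of Kraft's inequality.

**Corollary 1.**

*(i) Let $P$ be a non-empty set of pairs and let $\theta:P\to[1,\infty)$. Put $P_T=\{(k,d)\in P:\theta(k,d)\le T\}$ and $\alpha=\sup_{T\ge1}A(P_T)/T$. Then*
$$\inf_M\max_{(k,d)\in P}\frac{\tau_M(k,d)}{\theta(k,d)}=\Theta(\alpha).$$

*(ii) Let $f:[1,\infty)\to[1,\infty)$ be non-decreasing. The following are equivalent:*

- *there is a constant $C_f$ such that, for every $n$, some schedule has $\tau_M(k,d)\le C_f\frac kdf(L(k))$ for all pairs;*
- *$\int_1^\infty dy/f(y)<\infty$.*

**Proof.** (i) If $\tau_M\le c\,\theta$ on $P$, then the first $\lfloor cT\rfloor$ rows of $M$ form a KG $(P_T,n)$-code for every $T$. Theorem 1 gives $c=\Omega(\alpha)$.

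Conversely, concatenate optimal KG $(P_{2^i},n)$-codes for $i=0,1,\ldots$. A pair with $2^{i-1}<\theta(k,d)\le2^i$ is served within $O(\alpha\sum_{j\le i}2^j)=O(\alpha\,\theta(k,d))$ slots.

(ii) Take $\theta(k,d)=\frac kdf(L(k))$. At height $y$, the union of the rectangles of $P_T$ has width at most $T/f(\max\{1,y\})$. Hence
$$\alpha\le\frac1{f(1)}+\int_1^{\ln(en)}\frac{dy}{f(y)},\tag{5}$$
and convergence of the integral is sufficient by (i).

For necessity, fix $X\ge1$ and put $T=4f(X)$. Take $n$ so large that $L(k)\le X$ implies $k\ge T$. For such $k$, put $d=\lceil kf(L(k))/T\rceil$. Then $\theta(k,d)\le T$ and
$$\frac kd\ge\frac T{2f(L(k))}\ge1+\frac T{4f(L(k))}.$$
Lemma 3, applied to the first $\lfloor C_fT\rfloor$ rows with $\mu=T/(4f)$, gives $\int_1^Xdy/f(y)\le4C_f$. This holds for every $X$. ∎

For example, with neither $k$ nor $d$ known, time $O(\frac kdL(k)\ln^2(eL(k)))$ is achievable and time $O(\frac kdL(k)\ln(eL(k)))$ is not. Taking $f$ equal to the constant $\ln(en)$ in (5) shows that $O(\frac kd\log n)$ is also achievable for all pairs at once.

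## 4 Conclusions

We have shown that the length of a schedule serving several channels is, up to constant factors, the area of a union of rectangles. Ignorance of $k$ alone or of $d$ alone costs a constant factor. Ignorance of both costs a factor $\ln\ln n+O(1)$ over $\frac kd\ln\frac{en}k$, and this factor comes from the area under a hyperbola. Two problems remain open. One is to construct such schedules explicitly. The other is to find the corresponding law when stations receive no acknowledgments.

## Appendix

### Proof of Claim 1

Since $L\ge1600L_0$ and $\sigma\le2\sqrt{L_0}$, we have $w\ge\sqrt L-2\ge19\sigma$.

Fix a level $s$ with $\sigma\le s\le w$, and put $y=2\ln(w/s)$ and $\eta=1/\gamma_s$. Let $\nu$ range over the nominal sizes in $[\ell,\ell w^2/s^2]$ at this level. Since $\ell>1$, the numbers $\ln(\nu/\ell)$ are all the points of a translate of $\eta\mathbb Z$ that lie in $[0,y]$. By (4) there are at most
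$$\gamma_sy+1\le26sy+1\le26w+1$$
of them. Summing over at most $w$ levels gives at most $27w^2\le27L$ frames.

We next show that these points sum to at least $\gamma_sy^2/2-y$. This is trivial if $y<\eta$, since the bound is then not positive. Otherwise, the intervals $[x-\eta,x]$ that end at the points cover $[0,y-\eta]$. Hence $\eta\sum x\ge(y-\eta)^2/2\ge y^2/2-y\eta$, as required.

Each size is at least the nominal size, so
$$\sum\ln\frac q\ell\ \ge\ \sum_{s=\sigma}^w4s\ln^2\frac ws\ +\ 48\sigma\sum_{s=\sigma}^w\ln^2\frac ws\ -\ 2\sum_{s=\sigma}^w\ln\frac ws.\tag{6}$$
We estimate the three sums in turn.

The function $F(x)=4x\ln^2(w/x)$ is unimodal on $[0,w]$. Its integral is $w^2$ and its maximum is $16w/e^2<3w$. The value $F(s)$ is at least $\int_{s-1}^sF$ minus the total decrease of $F$ on $[s-1,s]$. Thus $\sum_{s=1}^wF(s)\ge w^2-3w$. Dropping the first $\sigma-1$ terms shows that the first sum in (6) is at least $w^2-3\sigma w$.

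In the second sum, every term with $s\le w/e$ is at least 1. There are at least $w/e-\sigma\ge w/4$ such terms.

The third sum is at most $\int_0^w\ln(w/x)\,dx=w$.

Altogether,
$$\sum\ln\frac q\ell\ \ge\ w^2-3\sigma w+12\sigma w-2w\ \ge\ w^2+7w.$$
Finally, $L<(w+2)^2\le w^2+5w$ and $\sqrt L\le2w$. Hence the sum is at least $L+\sqrt L$. ∎
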